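# Short Proofs for Distinguished Ensemble Systems and Their Existence on Connected Semi-simple Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble system is a continuum of control systems that share one input and are measured only through averages. X. Chen proved two main theorems about a class of such systems, called distinguished. The first concerns a compact, connected parameter space whose parametrization functions separate points and include a nowhere vanishing one. In that setting, distinguished vector fields give approximate path-controllability, and (weakly) codistinguished functions give (weak) observability. The second says that every connected semi-simple Lie group carries distinguished vector fields and weakly codistinguished functions, which are codistinguished when the center is trivial.

We prove both theorems from textbook facts. In the first, one differential identity replaces the general theory of Lie extensions. The second rested on a type-by-type construction of distinguished sets in real semi-simple Lie algebras. We replace this with a single construction for all types: grade the compact form by a suitable maximal group of commuting involutions, and take the homogeneous elements whose adjoint eigenvalues lie in $\{0,\pm\mathrm i,\pm2\mathrm i\}$.

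## 1 Introduction

Chen [1] found an algebraic structure that allows finitely many inputs and outputs to control and observe a continuum of nonlinear systems. His theory has two halves: the structure suffices [1, Theorem 3.1], and it exists on connected semi-simple Lie groups [1, Theorem 4.1]. Each half imports a substantial theorem from elsewhere. This paper proves both without those imports.

### 1.1 Mathematical model

Let $M$ be an analytic manifold with a Riemannian distance $d$. Let $\Sigma$ be a compact, path-connected analytic manifold, possibly with boundary. It carries a finite Borel measure $d\sigma$ that is positive on nonempty open sets. The system is

$$
\begin{aligned}
\dot x_\sigma(t)&=f_0(x_\sigma(t),\sigma)+\sum_{i=1}^m\sum_{s=1}^r u_{i,s}(t)\rho_s(\sigma)f_i(x_\sigma(t)), &&\sigma\in\Sigma,\\
y^j(t)&=\int_\Sigma\phi^j(x_\sigma(t))\,d\sigma, &&1\le j\le l.
\end{aligned}\tag{1}
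$$

The vector fields $f_i$ and the functions $\rho_s,\phi^j$ are analytic, and the inputs $u_{i,s}$ are integrable.

### 1.2 Literature review

Polynomial approximation in the parameter goes back to Li and Khaneja [3]. Zhang and Li [4] developed it for bilinear ensembles on Lie groups. Generating a bracket by fast oscillation is classical; see Kurzweil and Jarník [5]. The controllability proof in [1] applies the Sussmann–Liu approximation theorem for brackets of arbitrary depth [6]. Agrachev, Baryshnikov and Sarychev [7, §6.3] remove brackets one at a time to obtain $L^1$ endpoint control of driftless ensembles, and we borrow that strategy. Differentiating outputs along piecewise constant inputs is the method of Hermann and Krener [8], which [1] combines with the Stone–Weierstrass theorem.

The existence theorem depends on the result of Chen and Gharesifard [2] that every real semi-simple Lie algebra has a distinguished set. Theirs is the only earlier proof I know. It handles complex and split algebras with a Chevalley basis. For the others it goes through the classification, computes successive sets of brackets, and makes a separate construction for $G_2$.

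Gradings with zero neutral component, built from sign changes and the Chevalley involution, were studied by Hesselink [9]; see also [10]. Lemma 2 below is a version compatible with a prescribed involution. The observation functions in Section 4.2 are those of [1].

### 1.3 Outline of contribution and organization

*Structure theory.* Section 3 proves the first theorem. The plan of oscillation and polynomial approximation is inherited from the works above, and the simplification lies in its execution. Identity (2) gives all the averaging that is needed, with drift and uniformly in $(t,\sigma)$. Observability needs only a first derivative and an invariant space of functions.

*Existence.* Section 4 proves the second theorem, including the result of [2]. The main new ingredients are the set (5) and Lemmas 3 and 4. The argument uses no classification and computes no structure constants.

Section 2 lists the standard facts we use. The supplementary results of [1] on pre-distinguished systems and homogeneous spaces are not treated.

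## 2 Definitions and Notations

### 2.1 Geometry and algebra

A *profile* is an analytic map $\Sigma\to M$. A *monomial* is a product of the $\rho_s$, with repetitions allowed. Its degree is the number of factors. In coordinates, the bracket of vector fields is $[X,Y]=DY\cdot X-DX\cdot Y$.

We use the Stone–Weierstrass theorem in the following form. An algebra of continuous real functions on a compact space is uniformly dense if it separates points and has no common zero.

### 2.2 Lie algebras

A compact semi-simple Lie algebra $\mathfrak u$ has the inner product $\langle X,Y\rangle=-\operatorname{tr}(\operatorname{ad}X\operatorname{ad}Y)$, where $\operatorname{ad}X=[X,\cdot\,]$. Each $\operatorname{ad}X$ is skew-symmetric, so its operator norm is the largest modulus of its eigenvalues. Call $X$ **integral** if these eigenvalues lie in $\mathrm i\mathbb Z$. We need three textbook facts.

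**(L1)** Every real semi-simple Lie algebra has the form $\mathfrak k\oplus\mathrm i\mathfrak m$. Here $\mathfrak k$ and $\mathfrak m$ are the $+1$ and $-1$ eigenspaces of an automorphism $\theta$ of a compact semi-simple algebra $\mathfrak u$, with $\theta^2=1$. The centralizer in $\mathfrak u$ of a maximal abelian subalgebra of $\mathfrak k$ is a Cartan subalgebra [11, §VI.2 and Proposition 6.60].

**(L2)** In a complex semi-simple algebra, two systems of Chevalley generators with the same Cartan matrix differ by a unique automorphism [12, §14.2]. Every root of a reduced root system belongs to some base [12, §10.3]. Consequently its coordinates in any base are not all even.

**(L3)** If $H,P,Q\in\mathfrak u$ satisfy $[H,P]=2Q$, $[H,Q]=-2P$ and $[P,Q]=cH\ne0$, then $H$ is integral. Indeed, $-\mathrm iH$ and suitable multiples of $P\mp\mathrm iQ$ form an $\mathfrak{sl}_2$-triple, and finite-dimensional $\mathfrak{sl}_2$-modules have integer weights [12, §7.2].

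## 3 Distinguished Ensemble Systems

### 3.1 Distinguished vector fields and codistinguished functions

The definitions in this section come from [1].

**Definition 1.** The vector fields $f_1,\dots,f_m$ are **distinguished** if:

1. they span every tangent space;
2. each $[f_i,f_j]$ is a real multiple of some $f_k$, and each $f_k$ is a nonzero multiple of some $[f_i,f_j]$.

**Definition 2.** The functions $\phi^1,\dots,\phi^l$ are **weakly codistinguished** to the $f_i$ if:

1. $\phi=(\phi^1,\dots,\phi^l)$ is an immersion, that is, the $d\phi^j$ span every cotangent space;
2. each $f_i\phi^j$ is a real multiple of some $\phi^k$, and each $\phi^k$ is a nonzero multiple of some $f_i\phi^j$.

They are **codistinguished** if $\phi$ is also injective.

### 3.2 Controllability and observability

**Definition 3.** System (1) is **approximately ensemble path-controllable** if every continuous $\hat x:[0,T]\times\Sigma\to M$ that starts at a profile is a uniform limit of trajectories of (1) starting at that profile.

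For a profile $x$, let $O(x)$ be the set of initial profiles that give the same output as $x$ for every input, as long as both solutions exist.

**Definition 4.** System (1) is **ensemble observable** if $O(x)=\{x\}$ for every profile $x$. It is **weakly ensemble observable** if for every $x$ there is $\epsilon>0$ such that $d(x_\sigma,\bar x_\sigma)\ge\epsilon$ for all $\bar x\in O(x)\setminus\{x\}$ and all $\sigma$.

Let $\chi_\phi$ be the supremum of the cardinalities of the fibers of $\phi$.

**Theorem 3.1** ([1, Theorem 3.1]). *Assume that the $\rho_s$ separate the points of $\Sigma$ and that one of them vanishes nowhere.*

1. *If the $f_i$ are distinguished, then (1) is approximately ensemble path-controllable.*
2. *If the $\phi^j$ are (weakly) codistinguished to the $f_i$, then (1) is (weakly) ensemble observable. If in addition $M$ is compact, then $|O(x)|\le\chi_\phi<\infty$ for every profile $x$.*

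### 3.3 Proof of approximate ensemble path-controllability

All solutions in this subsection start at one fixed profile.

**Lemma 1.** *Let $b,X,Y$ be vector fields on $M$ that are smooth jointly in the state and in $(t,\sigma)$. Suppose the solution $x$ of $\dot x=b+[X,Y]$ exists on $[0,T]\times\Sigma$. Then, for small $\epsilon>0$, so does the solution $x^\epsilon$ of*

$$\dot x=b+\epsilon^{-1}\big(2X\cos(t/\epsilon^2)+Y\sin(t/\epsilon^2)\big),$$

*and $x^\epsilon\to x$ uniformly as $\epsilon\to0$.*

*Proof.* Embed $M$ as a closed submanifold of $\mathbb R^N$. Extend the fields, and multiply them by a compactly supported cutoff equal to $1$ near the image of $x$. Solutions starting in $M$ remain there, and those uniformly close to $x$ are unaffected by the cutoff. So we may work with compactly supported fields on $\mathbb R^N$. All error terms below are then uniform in $(t,\sigma)$.

With $\tau=t/\epsilon^2$, put

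$$U=2X\cos\tau+Y\sin\tau,\qquad V=2X\sin\tau-Y\cos\tau .$$

Then $\partial_\tau V=U$ and $[V,U]=2[X,Y]$. Along $x^\epsilon$, whose velocity is $b+\epsilon^{-1}U$, the chain rule gives

$$
\begin{aligned}
\tfrac{d}{dt}(\epsilon V)&=\epsilon^{-1}U+DV\cdot U+O(\epsilon),\\
\tfrac{d}{dt}(\epsilon^2DV\cdot V)&=DU\cdot V+DV\cdot U+O(\epsilon).
\end{aligned}
$$

Hence $z=x^\epsilon-\epsilon V+\frac12\epsilon^2DV\cdot V$ satisfies

$$\dot z=b+\tfrac12[V,U]+O(\epsilon)=b+[X,Y]+O(\epsilon).\tag{2}$$

Since $z=x^\epsilon+O(\epsilon)$, the right side may be evaluated at $z$ instead of $x^\epsilon$. Gronwall's inequality gives $z-x=O(\epsilon)$, and so $x^\epsilon-x=O(\epsilon)$. ∎

*Proof of Theorem 3.1(1).* By smooth approximation relative to $t=0$, we may assume that the target $\hat x$ is smooth. Since the $f_i$ span every tangent space, $\hat x$ solves an equation

$$\dot x=f_0+\sum_kc_k(t,\sigma)f_k .$$

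Choosing $(c_k)$ of least Euclidean norm makes the coefficients continuous.

Consider the products $u(t)p(\sigma)$ with $u$ smooth and $p$ a monomial of positive degree. They span an algebra that separates the points of $[0,T]\times\Sigma$ and has no common zero. Approximate the $c_k$ uniformly in this algebra. By continuous dependence, $\hat x$ is approximated uniformly, as closely as we wish, by the solution of an equation

$$\dot x=f_0+\sum_{n}u_n(t)p_n(\sigma)f_{k_n}\tag{3}$$

with finitely many such terms.

We show that any solution of an equation (3) on $[0,T]\times\Sigma$ is a uniform limit of trajectories of (1). The proof is by induction on $\sum_n(\deg p_n-1)$. If this sum is zero, (3) is an instance of (1).

Otherwise some term has the form $u\rho_sp\,f_k$ with $\deg p\ge1$. Write $f_k=\lambda[f_i,f_j]$. Then

$$u\rho_sp\,f_k=[\lambda u\rho_sf_i,\;pf_j].$$

Lemma 1 replaces this term by two terms of the form allowed in (3), with monomials $\rho_s$ and $p$. The solution changes arbitrarily little, and the sum drops by one. ∎

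### 3.4 Proof of ensemble observability

Fix $\bar x\in O(x)$. Let $\mathcal E$ be the vector space of smooth functions $h$ on $M\times\Sigma$ such that

$$\int_\Sigma h(x_\sigma(t),\sigma)\,d\sigma=\int_\Sigma h(\bar x_\sigma(t),\sigma)\,d\sigma\tag{4}$$

for every $t\ge0$ and every piecewise constant input on $[0,t]$ for which both solutions exist. It contains each $\phi^j$.

Since $\Sigma$ is compact, we can prolong such an input by any constant for a short time and differentiate (4) from the right. Thus $\mathcal E$ is invariant under $f_0$ and $f_0+\rho_sf_i$, and hence under $\rho_sf_i$. If $\phi^k=\lambda f_i\phi^j$, then $\rho_sp\,\phi^k=\lambda\rho_sf_i(p\phi^j)$. By induction on the degree, $p\phi^k\in\mathcal E$ for every $k$ and every monomial $p$, including $p=1$.

At $t=0$, this says that the continuous function $\phi^k(x_\sigma)-\phi^k(\bar x_\sigma)$ is orthogonal in $L^2(\Sigma)$ to every monomial. By Stone–Weierstrass it is orthogonal to itself, so it vanishes. Therefore $\phi\circ x=\phi\circ\bar x$. If $\phi$ is injective, then $\bar x=x$.

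Now suppose only that $\phi$ is an immersion. It is then locally injective, so

$$\{(v,v')\in M\times M: v\ne v',\ \phi(v)=\phi(v')\}$$

is closed. This set misses the compact set $\{(x_\sigma,x_\sigma):\sigma\in\Sigma\}$. Hence there is $\epsilon>0$, depending only on $x$, such that $d(x_\sigma,\bar x_\sigma)$ never lies in $(0,\epsilon)$. As $\Sigma$ is connected, this distance is either identically zero or everywhere at least $\epsilon$. This is weak observability.

The same argument applies to any two members of $O(x)$, since they have the same composition with $\phi$. So evaluation at one point of $\Sigma$ maps $O(x)$ injectively into a fiber of $\phi$, and $|O(x)|\le\chi_\phi$. A compact $M$ is covered by finitely many open sets on which $\phi$ is injective, and their number bounds $\chi_\phi$. ∎

## 4 Existence of Distinguished Ensemble Systems

**Theorem 4.1** ([1, Theorem 4.1]). *Every connected semi-simple Lie group $G$ has distinguished vector fields and functions weakly codistinguished to them. The fields can be chosen left-invariant. If $G$ has trivial center, the functions can be chosen codistinguished.*

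*Plan of the proof.* We first grade the compact form of the Lie algebra so that all components are abelian (Lemma 2). We then define a finite set by an eigenvalue condition. It spans (Lemma 3) and is closed under brackets up to scaling (Lemma 4). Section 4.2 passes to the group.

### 4.1 Distinguished sets of semi-simple real Lie algebras

A finite spanning subset of a real Lie algebra is **distinguished** if it satisfies item 2 of Definition 1.

**Proposition 4.2** ([2, Theorem 1.1]). *Every real semi-simple Lie algebra $\mathfrak g$ has a distinguished subset.*

Write $\mathfrak g=\mathfrak k\oplus\mathrm i\mathfrak m$, with $\mathfrak u$ and $\theta$ as in (L1). By a *group of involutions* we mean a subgroup of $\operatorname{Aut}(\mathfrak u)$ in which every element has square $1$. Such a group is abelian and simultaneously diagonalizable, so its order is at most $2^{\dim\mathfrak u}$.

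**Lemma 2.** *Some group of involutions contains $\theta$ and fixes no nonzero vector of $\mathfrak u$.*

*Proof.* The Cartan subalgebra $\mathfrak t$ given by (L1) contains a regular element fixed by $\theta$. This element determines simple roots $\alpha_j$, which $\theta$ permutes, say by $j\mapsto j'$.

Choose Chevalley generators $E_j,F_j$ with $F_j=-\overline{E_j}$, where the bar is conjugation with respect to $\mathfrak u$. For each pair $j\ne j'$ we may take $E_{j'}=\theta E_j$. When $j=j'$, we have $\theta E_j=\pm E_j$. By (L2), the rules

$$
\begin{aligned}
\nu&:(E_j,F_j)\mapsto(E_{j'},F_{j'}),\\
\omega&:(E_j,F_j)\mapsto(-F_j,-E_j),\\
s_\delta&:(E_j,F_j)\mapsto(\delta_jE_j,\delta_jF_j),\qquad \delta_j=\delta_{j'}\in\{\pm1\},
\end{aligned}
$$

define automorphisms of $\mathfrak u^{\mathbb C}$. They have square $1$, and they commute with each other and with conjugation. So they generate a group of involutions of $\mathfrak u$. It contains $\theta$, which equals $s_\delta\nu$ for some $\delta$.

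Let $\mathfrak u^\nu$ and $\mathfrak t^\nu$ be the subalgebras fixed by $\nu$. The restrictions $\beta_j=\alpha_j|_{\mathfrak t^\nu}$, one for each orbit $\{j,j'\}$, are linearly independent. Every root of $\mathfrak u$ restricts to a nonzero integer combination of them, with coefficients of one sign. Hence $\mathfrak t^\nu$ is a Cartan subalgebra of the compact algebra $\mathfrak u^\nu$. Each $\beta_j$ is a root of $\mathfrak u^\nu$, with root vector $E_j+E_{j'}$, so the $\beta_j$ form a base.

The map $s_\delta$ acts on the root space of $\sum n_j\beta_j$ by $\prod\delta_j^{n_j}$. For a root of $\mathfrak u^\nu$, some $n_j$ is odd by (L2). Thus a vector fixed by $\nu$ and all $s_\delta$ lies in $\mathfrak t^\nu$. On that space $\omega=-1$. ∎

Enlarge this group to a **maximal** group of involutions $\Gamma$. Decompose $\mathfrak u=\bigoplus_a\mathfrak u_a$ into joint eigenspaces, indexed by the characters $a:\Gamma\to\{\pm1\}$. An element of some $\mathfrak u_a$ is called *homogeneous*. We have $[\mathfrak u_a,\mathfrak u_b]\subseteq\mathfrak u_{ab}$ and $\mathfrak u_1=0$. In particular, **each $\mathfrak u_a$ is abelian**. Define

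$$S=\{X\in\mathfrak u:\ X\text{ is homogeneous and integral, and }\|\operatorname{ad}X\|\le2\}.\tag{5}$$

**Lemma 3.** *The set $S$ is finite and spans $\mathfrak u$.*

*Proof.* Fix $a$. The commuting operators $\operatorname{ad}X$, for $X\in\mathfrak u_a$, have joint eigenvalues $\mathrm i\langle\alpha,X\rangle$ with $\alpha\in\mathfrak u_a$. Let $R$ be the finite set of nonzero $\alpha$ that occur. Then $R=-R$, and $R$ spans $\mathfrak u_a$ because $\mathfrak u$ has zero center. An element $X\in S\cap\mathfrak u_a$ is determined by the numbers $\langle\alpha,X\rangle\in\{0,\pm1,\pm2\}$. So $S$ is finite.

We claim that $H_\alpha=2\alpha/|\alpha|^2$ is integral for each $\alpha\in R$. The space

$$\{P\in\mathfrak u:(\operatorname{ad}X)^2P=-\langle\alpha,X\rangle^2P\ \text{ for all }X\in\mathfrak u_a\}$$

is nonzero and $\Gamma$-invariant, so it contains a homogeneous $P\neq0$. Put $Q=\frac12[H_\alpha,P]$. Then $[H_\alpha,Q]=-2P$, so $Q\neq0$, and $[P,Q]\in\mathfrak u_a$. By skew-symmetry, the elements of $\mathfrak u_a$ orthogonal to $\alpha$ commute with $P$. Therefore, for all $X\in\mathfrak u_a$,

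$$\langle[P,Q],X\rangle=\langle Q,[X,P]\rangle=|Q|^2\langle\alpha,X\rangle .$$

So $[P,Q]=|Q|^2\alpha$, and (L3) proves the claim.

The $H_\alpha$ span $\mathfrak u_a$. It therefore suffices to write every integral $X\in\mathfrak u_a$ as a sum of elements of $S$. We use induction on the integer $|X|^2$. If $X\notin S$, then $\langle\alpha,X\rangle\ge3$ for some $\alpha\in R$. Both $H_\alpha$ and $X-H_\alpha$ are integral, since $X$ and $H_\alpha$ commute. Moreover,

$$\langle X-H_\alpha,H_\alpha\rangle=\big(\tfrac12\langle\alpha,X\rangle-1\big)|H_\alpha|^2>0 .$$

So both are shorter than their sum $X$, and the induction hypothesis applies. ∎

**Lemma 4.** *If $X,Y\in S$, then $[X,Y]\in S$ or $\frac12[X,Y]\in S$.*

*Proof.* The bracket is homogeneous, and we may assume it is nonzero. The automorphism $\gamma_X=e^{\pi\operatorname{ad}X}$ has square $1$. It commutes with $\Gamma$, because each element of $\Gamma$ sends $X$ to $\pm X$. By maximality, $\gamma_X\in\Gamma$. Hence $\gamma_XY=\pm Y$, and likewise $\gamma_YX=\pm X$.

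Suppose $\gamma_XY=-Y$. Then $Y$ involves only the eigenvalues $\pm\mathrm i$ of $\operatorname{ad}X$, so

$$[X,Y]=e^{\frac\pi2\operatorname{ad}X}Y .$$

This element has the same adjoint eigenvalues as $Y$, so it lies in $S$. The case $\gamma_YX=-X$ is symmetric, since $S=-S$.

In the remaining case, $Y$ involves only the eigenvalues $0,\pm2\mathrm i$ of $\operatorname{ad}X$, and the same holds with $X$ and $Y$ exchanged. Thus $Z=\frac12[X,Y]$ satisfies

$$Z=\tfrac12\big(e^{\frac\pi4\operatorname{ad}X}Y-e^{-\frac\pi4\operatorname{ad}X}Y\big),\qquad(\operatorname{ad}X)^2Z=(\operatorname{ad}Y)^2Z=-4Z .$$

The first equation gives $\|\operatorname{ad}Z\|\le\|\operatorname{ad}Y\|\le2$.

To see that $Z$ is integral, put $P=\frac12[Y,Z]$ and $Q=\frac12[Z,X]$. The other equations give $[P,Y]=[X,Q]=2Z=[X,Y]$. So $X-P$ commutes with $Y$. It also commutes with $X$, because $P$ and $X$ lie in the same abelian component. In the same way, $Y-Q$ commutes with $X$ and $Y$. Both differences are therefore central in the algebra generated by $X$ and $Y$, and

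$$[Z,P]=[Z,X]=2Q,\qquad[Z,Q]=[Z,Y]=-2P,\qquad[P,Q]=[X,Y]=2Z .$$

By (L3), $Z$ is integral. Hence $Z\in S$. ∎

*Proof of Proposition 4.2.* Since $\theta\in\Gamma$, each element of $S$ lies in $\mathfrak k$ or in $\mathfrak m$. Discard $0$, and multiply the elements in $\mathfrak m$ by $\mathrm i$. By Lemmas 3 and 4, this gives a finite spanning set $S_0\subset\mathfrak g$ that is closed under brackets up to real scalars.

Let $S_{n+1}$ consist of the elements of $S_0$ that are multiples of a bracket of two elements of $S_n$. By induction, these sets decrease, and each spans $\mathfrak g$ because $[\mathfrak g,\mathfrak g]=\mathfrak g$. As they are finite, $S_{n+1}=S_n$ for some $n$. This $S_n$ is distinguished. ∎

### 4.2 Matrix coefficients as codistinguished functions

*Proof of Theorem 4.1.* Let $\{X_1,\dots,X_m\}$ be a distinguished subset of the Lie algebra $\mathfrak g$ of $G$. The left-invariant fields $L_{X_i}$ are distinguished, since $[L_X,L_Y]=L_{[X,Y]}$. Choose a basis $\{\ell_k\}$ of $\mathfrak g^*$ and, following [1], define the analytic functions

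$$\phi^{kj}(g)=\ell_k(\operatorname{Ad}(g)X_j).$$

Their derivatives are

$$(L_X\phi^{kj})(g)=\ell_k(\operatorname{Ad}(g)[X,X_j]).\tag{6}$$

Thus $[X_i,X_j]=\lambda X_n$ implies $L_{X_i}\phi^{kj}=\lambda\phi^{kn}$. This gives both parts of item 2 in Definition 2.

If (6) vanishes at some $g$ for all $k$ and $j$, then $X$ is central and hence zero. So $\phi$ is an immersion.

Finally, $\phi(g)=\phi(g')$ exactly when $\operatorname{Ad}(g)=\operatorname{Ad}(g')$. For connected $G$, the kernel of $\operatorname{Ad}$ is the center. So $\phi$ is injective when the center is trivial. ∎

## 5 Conclusions

Both main theorems of [1] follow from Stone–Weierstrass, Gronwall's inequality and basic Lie theory. In the existence proof, the case analysis over root systems gives way to one observation: maximality of $\Gamma$ forces $e^{\pi\operatorname{ad}X}\in\Gamma$ for every $X\in S$, so the bracket of two elements of $S$ is governed by two signs. The computations of [2] remain useful when one wants a distinguished set listed explicitly in root vectors.
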